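# Volume Preserving ICA with $k$ Auxiliary Values Recovers at Most an $O(k/d)$ Fraction of the Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis with $d$ sources and a volume preserving mixing is known to have spurious solutions when the auxiliary variable takes $k\le d-2$ values. These solutions are local deformations, so they leave open whether the sources can be recovered approximately. We show that they cannot. For every $k$ we determine exactly how much of the source variance can be recovered in the worst case over the spurious solutions generated by flows. For Gaussian sources, and more generally for regular exponential families, this fraction is at most $Ck/d$, uniformly in the design of the environments. The order $k/d$ is optimal. For analytic families we also show that a vanishing error requires $k\ge(1-o(1))d$.

## 1 Introduction

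Independent Component Analysis (ICA) asks for the recovery of $d$ independent sources from an invertible mixture. For general nonlinear mixings this is impossible (Hyvärinen & Pajunen, 1999). It becomes possible if the source distribution is modulated by an auxiliary variable with sufficiently many values, also called environments (Hyvärinen et al., 2019; Khemakhem et al., 2020). The number of environments in these results grows linearly in $d$. Strong structural assumptions, such as a triangular mixing, reduce it to a constant (Montagna & Locatello, 2026).

Yang et al. (2022) claimed that two environments suffice for volume preserving mixings. Buchholz (2023) refuted this with a Gaussian example in dimension three. Extending a construction of Buchholz et al. (2022), he also proved the following general result (Lemma 4 and Corollary 1 there). If $k\le d-2$ and the gradients of the $k$ source densities are linearly independent at some point, then volume preserving ICA is not identifiable, even when these densities are known.

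That construction moves points inside one small chart. It is therefore compatible with a method that recovers 99% of the variance of a thousand sources from ten environments. Xi & Bloem-Reddy (2023) describe the ambiguities as the common measure preserving maps of the environments. They make this explicit for Gaussians with a common covariance, where the directions spanned by the means are identified. In that case the log-likelihood ratios are linear. We know of no quantitative limit on recovery for general Gaussian environments or for other exponential families.

We strengthen the non-identifiability theorem of Buchholz (2023) in two ways.

1. **The exact effect of flows (Theorem 1).** Spurious solutions generated by flows can erase all information about the sources except the connected component of the joint level set of the densities. This gives an exact formula for the best guaranteed recovery, for every $k$ and with no condition on the gradients. Non-identifiability for all $k\le d-1$ is a by-product.
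2. **A sharp bound on recovery (Theorem 2).** In a regular exponential family, no method can guarantee more than a fraction $Ck/d$ of the source variance. In an analytic family the error stays bounded away from zero whenever $k\le(1-\delta)d$. For Gaussians, $C$ is an absolute constant and both statements are optimal.

The negative results hold a fortiori when the source densities are unknown or the mixing is unrestricted.

The proofs use several known ideas. The vector fields in Section 3 are those of Nambu (1973). Theorem 1 is related to the approximation of doubly stochastic measures by volume preserving diffeomorphisms (see Brenier & Gangbo, 2003), where no functions have to be conserved. The weights in Section 4 are a variant of Lewis weights, and the contraction argument for them follows Cohen & Peng (2015). The idea of controlling leverage scores by down-weighting a few rows appears in Cohen et al. (2015).

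Section 2 fixes the setting. Section 3 contains the exact formula and Section 4 the bounds. The longer proofs are collected in Appendix A.

**Notation** We write $\preceq$ for the order on symmetric matrices, $e_i$ for the standard basis vectors, and $\|\cdot\|$ for $L^2$ norms. Smooth means $C^\infty$.

## 2 Setting

Let $d\ge2$. In environment $u\in\{1,\dots,k\}$ we observe
$$x=f(s),\qquad s\sim\mathbb P_u,\qquad p_u(s)=\prod_{i=1}^dp_{u,i}(s_i),$$
where $f$ belongs to the class $\mathcal F_{\rm vol}$ of smooth diffeomorphisms of $\mathbb R^d$ with $|\det Df|=1$. Since our statements are global, we assume throughout that the densities $p_u$ are smooth, positive, and tend to zero at infinity. We set
$$L=(\ln p_1,\dots,\ln p_k),\qquad r=\max_s\operatorname{rank}DL(s),\qquad\Omega=\{s:\operatorname{rank}DL(s)=r\}.$$
Then $1\le r\le\min(k,d)$. The set $\Omega$ is open, and it has full measure if the densities are analytic.

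By the change of variables formula, two mixings $f,\,f\circ h\in\mathcal F_{\rm vol}$ generate the same observed distributions exactly when $h$ lies in
$$\mathcal H=\{h\in\mathcal F_{\rm vol}:L\circ h=L\}.$$
As in Buchholz (2023), ICA is *identifiable given the source distributions* if each $h\in\mathcal H$ is a permutation composed with a coordinate-wise map. To measure approximate recovery we use a score that ignores these harmless ambiguities.

**Definition 1.** Let $\mathbb P_u$ have finite second moments. The *score* of a measurable map $g:\mathbb R^d\to\mathbb R^d$ is
$$R_u(g)=\max_\sigma\frac1d\sum_{i=1}^d\sup_m\operatorname{Corr}_u\big(s_i,\,m(g_{\sigma(i)}(s))\big)^2.$$
Here $\sigma$ ranges over permutations, and $m$ over the monotone functions for which the second argument is square integrable. The correlation with a constant is zero.

Suppose a method is given the observed distributions and the source densities, and returns an unmixing $\hat g$. Put $g=\hat g\circ f$. The method returns the same $\hat g$ if the true mixing is $f\circ h$ with $h\in\mathcal H$, and its score is then $R_u(g\circ h)$. So the best score that can be guaranteed is
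$$R_u^*=\sup_g\inf_{h\in\mathcal H}R_u(g\circ h).$$

**Definition 2.** A smooth vector field $X$ with compact support in $\Omega$ is *admissible* if $\operatorname{Div}X=0$ and $DL\,X=0$. The time-one maps of admissible fields generate a group $\mathcal G\subset\mathcal H$.

The *leaves* are the connected components of the level sets of $L|_\Omega$, together with the single points outside $\Omega$. We write $\mathcal L$ for the $\sigma$-algebra of Borel sets that are unions of leaves, and we set
$$\rho_u=\frac1d\sum_{i=1}^d\frac{\operatorname{Var}_u\mathbb E_u[s_i\mid\mathcal L]}{\operatorname{Var}_us_i}.$$

## 3 Spurious Solutions That Mix the Leaves

Admissible flows map each leaf to itself. In this section we show that they can destroy all other information.

### 3.1 Invariant functions and convexity

**Lemma 1.** *A function $F\in L^2(\mathbb P_1)$ satisfies $F\circ h=F$ a.e. for all $h\in\mathcal G$ if and only if it has an $\mathcal L$-measurable version. If $r<d$, there is a non-zero admissible field.*

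The next lemma uses the fact that different leaves can be moved independently. Alternating rapidly between two spurious solutions from leaf to leaf produces their average.

**Lemma 2.** *Let $U_hF=F\circ h$ on $L^2(\mathbb P_1)$. The closure of $\{U_h:h\in\mathcal G\}$ in the weak operator topology is convex.*

Both lemmas are proved in Appendix A.1.

### 3.2 The exact worst case

**Theorem 1.** *There is a sequence $h_n\in\mathcal G$ such that for all $u$ and all $F,G\in L^2(\mathbb P_u)$*
$$\mathbb E_u[F\cdot(G\circ h_n)]\to\mathbb E_u\big[F\cdot\mathbb E_u[G\mid\mathcal L]\big].\tag{1}$$
*If $\mathbb P_u$ has finite second moments, then $\limsup_nR_u(g\circ h_n)\le\rho_u$ for every measurable $g$, and*
$$R_u^*\le\max_g\inf_{h\in\mathcal G}R_u(g\circ h)=\rho_u.\tag{2}$$

The proof is in Appendix A.1. Relation (1) says that $s$ and $h_n(s)$ become conditionally independent given their common leaf.

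*Remark 1.* The equality in (2) still holds if $\mathcal G$ is replaced by all maps isotopic to the identity within $\mathcal H$, provided that $\Omega$ has full measure. Indeed, such an isotopy preserves $L$ and $\Omega$, and hence every leaf in $\Omega$.

*Example 1.* Let $k\le d$, $\mathbb P_1=\mathcal N(0,\mathrm{Id})$, and $\mathbb P_{j+1}=\mathcal N(e_j,\mathrm{Id})$ for $j<k$. Preserving $L$ means preserving $s_1,\dots,s_{k-1}$ and $|s|^2$. Hence $R_u^*\ge(k-1)/d$. For $k<d$ the leaves are centred spheres in the remaining coordinates, so $R^*_u=\rho_u=(k-1)/d$. For $k=d$ the group $\mathcal H$ consists of the identity and the reflection of $s_d$.

**Corollary 1.** *If $k\le d-1$, volume preserving ICA is never identifiable given the source distributions. This is false for $k=d$.*

*Proof.* By Lemma 1 there is an $h\in\mathcal G$, different from the identity, that equals the identity outside a compact set. Since $d\ge2$, such a map cannot be a permutation composed with a coordinate-wise map. Example 1 gives the second claim. $\square$

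### 3.3 Takeaway

Theorem 1 reduces the search for bad diffeomorphisms to the question of how well the leaf predicts the sources. Counting dimensions does not answer this question, because a single real number can encode many sources accurately.

**Proposition 1.** *For all $d\ge2$ and $\varepsilon>0$ there are two environments with analytic densities and $\mathbb P_1=\mathcal N(0,\mathrm{Id})$ such that $\mathbb E_1|h(s)-s|^2\le\varepsilon$ for all $h\in\mathcal H$.*

The proof is in Appendix A.1. A bound on $\rho_u$ in terms of $k/d$ therefore needs an assumption on the shapes of the densities.

## 4 The Recoverable Fraction in Exponential Families

We now let the log-densities range over a fixed finite dimensional space, as in Khemakhem et al. (2020).

### 4.1 The main bound

For a positive density $\pi$ on $\mathbb R$ with finite variance, let $\phi_\pi(t)$ be $t$ minus its mean, divided by its standard deviation. We set
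$$\kappa_\pi(t)=\frac1{\pi(t)}\int_{-\infty}^t\phi_\pi\,\pi .$$
Up to a constant factor this is the Stein kernel of $\pi$.

**Definition 3.** A *regular family* $(\mathcal E,\Pi)$ consists of a finite dimensional space $\mathcal E$ of smooth functions on $\mathbb R$ that contains the constants, and a set $\Pi$ of positive densities with finite variance. We require that $\{\ln\pi:\pi\in\Pi\}$ is a compact subset of $\mathcal E$ and that
$$\sup_{\pi\in\Pi}\int\kappa_\pi^2\,(\psi')^2\,\pi<\infty\qquad\text{for each }\psi\in\mathcal E.\tag{3}$$
The sources *belong to the family at $u$* if, after an affine change of each coordinate, $p_{u,i}\in\Pi$ and $\ln p_{u',i}\in\mathcal E$ for all $i$ and $u'$.

Compactness concerns only the environment $u$ in which the score is evaluated. The natural parameters of the other environments are arbitrary.

Gaussian sources with arbitrary means and variances belong to one fixed family at every $u$. Here $\mathcal E$ consists of the quadratic polynomials, $\Pi=\{\mathcal N(0,1)\}$, and $\kappa_\pi=-1$. More generally, (3) holds if the densities in $\Pi$ are log-concave and the derivatives $\psi'$ grow at most polynomially. Indeed, concavity and compactness give $\pi(t+y)\le e^{-cy}\pi(t)$ for $t\ge t_0$ and $y\ge0$, uniformly on $\Pi$. The same holds in the left tail, so $|\kappa_\pi(t)|\le C(1+|t|)$.

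**Theorem 2.** *Suppose that the sources belong to the regular family $(\mathcal E,\Pi)$ at $u$ and that $\Omega$ has full measure.*

*(a) There is a constant $C$, depending only on the family, such that*
$$R^*_u\le\rho_u\le C\,\frac rd\le C\,\frac kd .$$

*(b) Suppose that $\mathcal E$ consists of analytic functions. For each $\delta\in(0,1)$ there is $c>0$, depending only on $\delta$ and the family, such that $k\le(1-\delta)d$ implies $R_u^*\le\rho_u\le1-c$.*

The proof is in Appendix A.3.

**Corollary 2.** *For $k\le d$, let $R^*(k,d)$ be the supremum of $R_1^*$ over all choices of $k$ Gaussian environments for $d$ sources. With an absolute constant $C$,*
$$\frac{k-1}d\le R^*(k,d)\le C\,\frac kd .$$
*As $d\to\infty$, we have $R^*(k,d)\to0$ if and only if $k/d\to0$, and $R^*(k,d)\to1$ if and only if $k/d\to1$.*

*Proof.* Combine Example 1 with both parts of Theorem 2. $\square$

### 4.2 A compensating vector field

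To show that the leaf says little about $s_i$, we move $s_i$ and cancel the resulting change of $L$ by moving the other coordinates. The cost is the divergence of this compensating motion. The least-squares compensation can be expensive, because the columns of $DL$ may have very different scales and may be nearly dependent. We therefore use weights that adapt to the point.

We work on the cube $[0,1]^d$ with Lebesgue measure. Let $a_j\in C_c^\infty((0,1);\mathbb R^k)$, always evaluated at $z_j$, and let $A_j$ be constant symmetric matrices such that
$$a_j'a_j'^\top\preceq A_j .\tag{4}$$
By integration we also have $a_ja_j^\top\preceq A_j$. For $\varepsilon>0$ consider the equations
$$M=\varepsilon\,\mathrm{Id}+\sum_jw_ja_ja_j^\top,\qquad w_j=(1+\tau_j)^{-1/2},\qquad\tau_j=\operatorname{Tr}(A_jM^{-1}).\tag{5}$$
We write $|\nabla F|_w^2=\sum_jw_j(\partial_jF)^2$.

**Lemma 3.** *System (5) has a unique positive definite solution $M(z)$, and it is smooth on $[0,1]^d$. For all $l$ and all constant matrices $A\succeq0$,*
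$$|\nabla\ln w_l|_w\le2,\qquad|\nabla\operatorname{Tr}(AM^{-1})|_w\le4\operatorname{Tr}(AM^{-1}).$$

The *leverage* of coordinate $i$ is $\ell_i=w_ia_i^\top M^{-1}a_i\in[0,1)$. Let $M^{(i)}$ and $w^{(i)}$ be the values of $M$ and $w$ when $z_i$ is replaced by $0$, which removes $a_i$ from (5). We put
$$\bar\tau_i=\operatorname{Tr}\big(A_i(M^{(i)})^{-1}\big).$$
These three quantities do not depend on $z_i$.

**Lemma 4.** *We have $M^{(i)}\preceq M\preceq(1-\ell_i)^{-2}M^{(i)}$. Moreover, with $x_i=w_i^{(i)}a_i^\top(M^{(i)})^{-1}a_i$,*
$$\sqrt{1+x_i}\le\frac1{1-\ell_i}\le1+\bar\tau_i .$$

Fix a smooth function $\beta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a threshold $T\ge1$ let $\eta_i=\beta(\bar\tau_i/T)$.

**Lemma 5.** *Suppose that $a_j=\chi_j\gamma_j'$, where $\gamma_j:(0,1)\to\mathbb R^k$ is smooth, $\chi_j\in C_c^\infty(0,1)$, and $|\chi_j'|\le1$. Then there are smooth vector fields $\xi^1,\dots,\xi^d$ on $[0,1]^d$ such that $\xi^i_i=0$, each $\xi^i_l$ vanishes near the faces $z_l\in\{0,1\}$, and*
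$$\Big|\sum_l\xi^i_l\gamma_l'-\eta_ia_i\Big|\le C_T\sqrt\varepsilon,\qquad\sum_i\|\operatorname{Div}\xi^i\|^2\le C_T\sum_j\int\big(\ell_j+\min(1,\bar\tau_j)\big).$$
*The constant $C_T$ depends only on $T$.*

The three lemmas are proved in Appendix A.2.

### 4.3 Takeaway

The leverages sum to at most $k$. By Lemma 4, a coordinate that is hard to compensate, meaning that $\bar\tau_i$ is large, has a large leverage on average. By Lemma 5, compensating all the remaining coordinates has total cost $O(k)$. So each environment contributes only a bounded amount to the total recoverable variance of the standardized sources, however strongly it differs from the other environments.

## 5 Conclusion

For a fixed analytic regular family, accepting a small error saves only a small fraction of the $d$ environments needed for exact identifiability. With $o(d)$ environments there are smooth, volume preserving, exact solutions whose components are on average almost uncorrelated with the true sources. We have not determined the best constant $C$ for Gaussians, nor the best dependence of $c$ on $\delta$.

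## References

- L. Alaoglu and G. Birkhoff. General ergodic theorems. *Annals of Mathematics*, 1940.
- Y. Brenier and W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calculus of Variations and PDE*, 2003.
- S. Buchholz. Some remarks on identifiability of independent component analysis in restricted function classes. *TMLR*, 2023.
- S. Buchholz, M. Besserve, and B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*, 2022.
- M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
- A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 1999.
- A. Hyvärinen, H. Sasaki, and R. E. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.
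- I. Khemakhem, D. P. Kingma, R. P. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.
- F. Montagna and F. Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.
- Y. Nambu. Generalized Hamiltonian dynamics. *Physical Review D*, 1973.
- Q. Xi and B. Bloem-Reddy. Indeterminacy in generative models: Characterization and strong identifiability. *AISTATS*, 2023.
- X. Yang et al. Nonlinear ICA using volume-preserving transformations. *ICLR*, 2022.

## A Proofs

### A.1 Proofs for Section 3

We first describe the leaves. For $I\subset\{1,\dots,k\}$ with $|I|=r$, let $L_I=(\ln p_u)_{u\in I}$. This map is proper because the densities vanish at infinity, so its regular values form an open set. A *tube* is a connected component $N$ of $L_I^{-1}(V)$, where $V\subset\mathbb R^r$ is an open ball of regular values.

Ehresmann's theorem states that a proper submersion onto a ball is a trivial fibre bundle. Thus $N$ is diffeomorphic to the product of $V$ and a compact connected manifold, with $L_I$ as the projection. On $N$ we have $\ker DL=\ker DL_I$, since $r$ is the maximal rank. So $L$ is constant on each fibre of $L_I|_N$, and these fibres are leaves. In particular, the $\mathcal L$-measurable functions on $N$ are the Borel functions of $L_I$.

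Every point of $\Omega$ is a regular point of some $L_I$. Critical values form a null set by Sard's theorem, and preimages of null sets under submersions are null. Hence countably many tubes cover $\Omega$ up to a null set.

Let $\mathcal T$ be the span of the functions $1_N\,\varphi(L_I)$, where $N$ is a tube and $\varphi\in C_c^\infty(V)$. These functions are smooth and compactly supported. Since $C_c^\infty(V)$ is dense in $L^2$ of any finite Borel measure on $V$, we obtain:
$$\text{if $\Omega$ has full measure, then $\mathcal T$ is dense in }L^2(\mathbb R^d,\mathcal L,\mathbb P_u).\tag{6}$$

*Proof of Lemma 1.* Admissible flows preserve the leaves, so $\mathcal L$-measurable functions are invariant. For the converse it suffices to show that an invariant $F$ is a.e. a function of $L_I$ on each tube $N$. This is clear if $r=d$.

Let $r<d$. For each $J\subset\{1,\dots,d\}$ with $|J|=d-r-1$, define a vector field $Z_J$ by
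$$Z_J\cdot y=\det\big((\nabla\ln p_u)_{u\in I},\,(e_j)_{j\in J},\,y\big),\qquad y\in\mathbb R^d.$$
Then $DL_I\,Z_J=0$. The field is divergence free, because its contraction with the volume form is, up to sign, the closed form $\bigwedge_{u\in I}d\ln p_u\wedge\bigwedge_{j\in J}ds_j$.

At each point of $N$ the fields $Z_J$ span $\ker DL_I$. Indeed, if $0\ne y\in\ker DL_I$, then $y$ and the $r$ gradients are linearly independent. They can be completed to a basis by standard basis vectors, so $Z_J\cdot y\neq0$ for some $J$.

The fields $1_N\varphi(L_I)Z_J$ with $\varphi\in C_c^\infty(V)$ are admissible, which proves the last claim of the lemma. Differentiating the invariance of $F$ along their flows gives $Z_J\cdot\nabla F=0$ on $N$ in the sense of distributions. So all derivatives of $F$ along the fibres of $N$ vanish. The fibres are connected, and hence $F$ is a.e. a function of $L_I$ on $N$. $\square$

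*Proof of Lemma 2.* It suffices to approximate $\frac12(U_h+U_{\tilde h})$ for $h,\tilde h\in\mathcal G$. By Fubini's theorem there is $\nu\in\mathbb R^k$ such that $\Lambda=\nu\cdot L$ has a non-zero gradient a.e. on $\Omega$. Then $\Lambda$ pushes absolutely continuous measures on $\Omega$ forward to absolutely continuous measures on $\mathbb R$. Let
$$\Omega_n=\{s\in\Omega:\ n\Lambda(s)\bmod1\in[0,1/2)\}.$$
The Riemann–Lebesgue lemma for periodic functions gives
$$\int_{\Omega_n}H\,d\mathbb P_1\to\frac12\int_\Omega H\,d\mathbb P_1\qquad\text{for all }H\in L^1(\mathbb P_1).\tag{7}$$
Choose smooth $\beta_n:\mathbb R\to[0,1]$ such that $\beta_n(\Lambda)=1_{\Omega_n}$ on $\Omega$, except on a set $W_n$ with $\mathbb P_1(W_n)\le1/n$.

Write $h$ and $\tilde h$ as compositions of time-one maps. Multiply all fields used for $h$ by $\beta_n(\Lambda)$, and all fields used for $\tilde h$ by $1-\beta_n(\Lambda)$. The new fields are admissible. Let $h_n\in\mathcal G$ be the composition of the two resulting maps.

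All these flows preserve $\Lambda$. So outside $W_n$ we have $h_n=h$ on $\Omega_n$ and $h_n=\tilde h$ on $\Omega\setminus\Omega_n$. Outside $\Omega$ all three maps are the identity. The contribution of $W_n$ to $\langle F,U_{h_n}G\rangle$ is at most $\|F1_{W_n}\|\,\|G\|\to0$. Now (7) yields $\langle F,U_{h_n}G\rangle\to\frac12\langle F,(U_h+U_{\tilde h})G\rangle$. $\square$

*Proof of Theorem 1.* We use the ergodic theorem of Alaoglu & Birkhoff (1940): for a group of unitary operators on a Hilbert space, the orthogonal projection onto the common fixed vectors lies in the strong closure of the convex hull of the group.

By Lemma 1 this projection is $\mathbb E_1[\,\cdot\mid\mathcal L]$. By Lemma 2 it lies in the weak closure of the group itself. The weak operator topology is metrizable on bounded sets because $L^2(\mathbb P_1)$ is separable. This gives a sequence satisfying (1) for $u=1$.

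The ratio $p_u/p_1$ is $\mathcal L$-measurable, so the conditional expectation does not depend on $u$. Replacing $F$ by $Fp_u/p_1$ gives (1) for all $u$ and all $F,G\in C_c(\mathbb R^d)$. The general case follows by density.

For the score, fix $u,i,j$. Let $\phi$ be the standardized source $s_i$, and let $Y=g_j(s)$ and $Y_n=Y\circ h_n$. All $Y_n$ have the law of $Y$. Let $m_n$ be nondecreasing functions such that $m_n(Y)$ has mean zero and variance one. We claim that
$$\limsup_n\big|\mathbb E_u[\phi\,m_n(Y_n)]\big|\le\|\mathbb E_u[\phi\mid\mathcal L]\|.\tag{8}$$
Pass to a subsequence that attains the limit superior. Monotonicity gives
$$|m_n(t)|\le\min\big(\mathbb P_u(Y\le t),\mathbb P_u(Y\ge t)\big)^{-1/2},$$
and the right side is finite on an interval that contains $Y$ almost surely. By Helly's selection theorem, a further subsequence converges pointwise on this interval to some $m$. By Fatou's lemma, $\|m(Y)\|\le1$.

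For $\delta>0$ the events $W_n=\{|m_n(Y_n)-m(Y_n)|>\delta\}$ have probability tending to zero, and
$$\big|\mathbb E_u[\phi\,(m_n-m)(Y_n)]\big|\le\delta+2\|\phi1_{W_n}\|\to\delta .$$
So we may replace $m_n$ by $m$ in (8), and then (8) follows from (1).

Squaring (8) and summing over $i$ gives $\limsup_nR_u(g\circ h_n)\le\rho_u$. Conversely, $g=\mathbb E_u[s\mid\mathcal L]$ is invariant under $\mathcal G$ and has score at least $\rho_u$. Since $\mathcal G\subset\mathcal H$, this proves (2). $\square$

*Proof of Proposition 1.* Split $\mathbb R$ into $n$ intervals of equal standard normal probability. Let $\iota(t)\in\{0,\dots,n-1\}$ be the index of the interval containing $t$. Convolving $\iota$ with a narrow Gaussian gives a bounded analytic function $\psi$ with $|\psi-\iota|<1/(2dn^d)$ outside a set of probability at most $1/n$. Let $p_{2,i}\propto p_{1,i}\exp(n^{i-1}\psi)$.

Every $h\in\mathcal H$ preserves $\mathbb P_1$ and the function $\sum_in^{i-1}\psi(s_i)$. So with probability at least $1-2d/n$ the integers $\sum_in^{i-1}\iota(s_i)$ and $\sum_in^{i-1}\iota(h_i(s))$ differ by less than one. In that case all their digits agree.

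Let $\bar s_i=\mathbb E_1[s_i\mid\iota(s_i)]$. The triangle inequality and Hölder's inequality give
$$\|h_i-s_i\|\le2\|s_i-\bar s_i\|+2\|s_i\|_{L^4}(2d/n)^{1/4}.$$
The right side does not depend on $h$ and tends to zero as $n\to\infty$. $\square$

### A.2 Proofs for Section 4.2

*Proof of Lemma 3.* For $y\in\mathbb R^d$ put $M_y=\varepsilon\,\mathrm{Id}+\sum_le^{y_l}a_la_l^\top$. Solutions of (5) correspond to fixed points $y=\ln w$ of
$$y\mapsto\Big(-\tfrac12\ln\big(1+\operatorname{Tr}(A_jM_y^{-1})\big)\Big)_j .$$
The $(j,l)$ entry of the Jacobian of this map is
$$\frac{e^{y_l}\,a_l^\top M_y^{-1}A_jM_y^{-1}a_l}{2\big(1+\operatorname{Tr}(A_jM_y^{-1})\big)}\ge0 ,$$
and each row sums to at most $1/2$. So the map is a contraction in the maximum norm. It has a unique fixed point, which is smooth in $z$ by the implicit function theorem.

We introduce
$$b_j=\sqrt{w_j}\,M^{-1/2}a_j,\qquad c_j=w_jM^{-1/2}a_j',\qquad\mu_{lj}=\sqrt{w_j}\,\partial_j\ln w_l .$$
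From (4) and (5) we get
$$\sum_jb_jb_j^\top\preceq\mathrm{Id},\qquad|b_j|^2=\ell_j,\qquad|c_j|^2\le w_j^2\tau_j\le\min(1,\tau_j).\tag{9}$$
Differentiating (5) gives
$$E_j:=\sqrt{w_j}\,M^{-1/2}(\partial_jM)M^{-1/2}=b_jc_j^\top+c_jb_j^\top+\sum_l\mu_{lj}\,b_lb_l^\top .\tag{10}$$
Let $\Gamma=\max_l(\sum_j\mu_{lj}^2)^{1/2}=\max_l|\nabla\ln w_l|_w$. By (9) and Minkowski's inequality, every $y\in\mathbb R^k$ satisfies
$$\Big(\sum_j(y^\top E_jy)^2\Big)^{1/2}\le(2+\Gamma)|y|^2 .$$
We have $\sqrt{w_j}\,\partial_j\operatorname{Tr}(AM^{-1})=-\operatorname{Tr}(M^{-1/2}AM^{-1/2}E_j)$. Writing $M^{-1/2}AM^{-1/2}$ as a sum of matrices $yy^\top$, we obtain
$$|\nabla\operatorname{Tr}(AM^{-1})|_w\le(2+\Gamma)\operatorname{Tr}(AM^{-1}).$$
Since $\nabla\ln w_l=-\nabla\tau_l/(2+2\tau_l)$, the choice $A=A_l$ yields $\Gamma\le(2+\Gamma)/2$. So $\Gamma\le2$, and both claims follow. $\square$

*Proof of Lemma 4.* For positive definite $P$ let
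$$\Psi(P)=\varepsilon\,\mathrm{Id}+\sum_{j\ne i}\big(1+\operatorname{Tr}(A_jP^{-1})\big)^{-1/2}a_ja_j^\top .$$
If $P\preceq tP'$ with $t\ge1$, then $\Psi(P)\preceq\sqrt t\,\Psi(P')$. Moreover,
$$\Psi(M^{(i)})=M^{(i)},\qquad(1-\ell_i)M\preceq\Psi(M)=M-w_ia_ia_i^\top\preceq M .$$

Let $t\ge1$ be minimal with $M^{(i)}\preceq tM$. Applying $\Psi$ gives $M^{(i)}\preceq\sqrt t\,M$, so $t=1$. Next let $t\ge1$ be minimal with $M\preceq tM^{(i)}$. Applying $\Psi$ gives $(1-\ell_i)M\preceq\sqrt t\,M^{(i)}$, so $t\le\sqrt t/(1-\ell_i)$. This proves the first claim.

It follows that $\Psi(M)\succeq M^{(i)}$. The Sherman–Morrison formula then gives
$$(1-\ell_i)^{-1}=1+w_ia_i^\top\Psi(M)^{-1}a_i\le1+\bar\tau_i .$$
The first claim also gives $w_i\ge w_i^{(i)}$ and $\ell_i\ge(1-\ell_i)^2x_i$. Hence
$$(1-\ell_i)^2(1+x_i)\le(1-\ell_i)^2+\ell_i\le1.\qquad\square$$

*Proof of Lemma 5.* Fix $i$ and let $\omega=\eta_i/(1-\ell_i)$. We define $\xi=\xi^i$ by $\xi_i=0$ and
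$$\xi_l=\omega\,\chi_l\,w_l\,a_l^\top M^{-1}a_i\qquad(l\neq i).$$
Only points with $\bar\tau_i\le2T$ matter, since $\xi$ vanishes near all other points. At such points Lemma 4 gives
$$(1-\ell_i)^{-1}\le1+2T,\qquad w_i\ge(1+2T)^{-1/2},\qquad w_j\le(1+2T)\,w_j^{(i)} .\tag{11}$$

By (5),
$$\sum_l\xi_l\gamma_l'=\omega\,(M-\varepsilon\,\mathrm{Id}-w_ia_ia_i^\top)M^{-1}a_i=\eta_ia_i-\varepsilon\,\omega M^{-1}a_i .$$
Since $|M^{-1}a_i|^2\le\varepsilon^{-1}a_i^\top M^{-1}a_i\le2T/\varepsilon$, the first estimate follows.

We turn to the divergence. Let $\nabla'$ denote the gradient in the variables other than $z_i$. Lemma 3, applied at the point with $z_i=0$, and (11) give $|\nabla'\bar\tau_i|_w\le C_T$. The vector $a_i$ is constant in these variables, so Lemma 3 also gives $|\nabla'\ell_i|_w\le6\ell_i$. Therefore
$$\omega+|\nabla'\omega|_w\le C_T .$$

For $l,j\ne i$ put $S_{lj}=\sqrt{w_j/w_l}\,\partial_j\xi_l$. We integrate by parts twice. There are no boundary terms, because $\xi_l$ vanishes near the faces $z_l\in\{0,1\}$. This gives
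$$\int(\operatorname{Div}\xi)^2=\int\sum_{l,j\ne i}\partial_j\xi_l\,\partial_l\xi_j=\int\sum_{l,j\neq i}S_{lj}S_{jl}\le\int\sum_{l,j\ne i}S_{lj}^2 .\tag{12}$$
With $y=M^{-1/2}a_i$, the product rule yields
$$S_{lj}=\chi_l\big(\sqrt{w_j}\,\partial_j\omega+\omega\mu_{lj}\big)\,b_l\cdot y+1_{l=j}\,\omega\big(\chi_l'\sqrt{w_l}\,b_l\cdot y+\chi_l\,c_l\cdot y\big)-\omega\chi_l\,b_l\cdot E_jy .$$

We have $|\chi_l|,|\chi_l'|,w_l\le1$ and $\sum_j\mu_{lj}^2\le4$. Also, (9) implies $|\sum_lt_lb_l|^2\le\sum_lt_l^2$ for all real $t_l$. So (9) and (10) give
$$\sum_{l,j}(b_l\cdot E_jy)^2\le\sum_j|E_jy|^2\le3\Big(\sum_j(c_j\cdot y)^2+|y|^2+4|y|^2\Big).$$
The other terms of $S_{lj}$ are bounded directly by (9). Using $y=b_i/\sqrt{w_i}$ and (11), we conclude that
$$\sum_{l,j\ne i}S_{lj}^2\le C_T\Big(|b_i|^2+\sum_j(c_j\cdot b_i)^2\Big).$$
Finally we sum over $i$. By (9) and Lemma 4,
$$\sum_i(c_j\cdot b_i)^2\le|c_j|^2\le\min(1,\tau_j)\le\min(1,\bar\tau_j).$$
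Together with (12) this proves the second estimate. $\square$

### A.3 Proof of Theorem 2

By Theorem 1 it suffices to bound $\rho_u$. Affine changes of the individual coordinates map leaves to leaves and do not change $\rho_u$. So we may assume that $\pi_j:=p_{u,j}\in\Pi$ and that all marginal log-densities lie in $\mathcal E$. Constants below depend only on the family and, in part (b), on $\delta$.

**Step 1: reduction to the cube.** Let $1,\psi_1,\dots,\psi_q$ be a basis of $\mathcal E$ and let $\psi=(\psi_1,\dots,\psi_q)^\top$. There are matrices $B_j\in\mathbb R^{k\times q}$ such that
$$L(s)=\text{const}+\sum_jB_j\psi(s_j).$$
Choose a compact interval $\Delta$ on which $\psi_1',\dots,\psi_q'$ are linearly independent. In part (b) we also require $\int_\Delta\pi\ge1-\delta/4$ for all $\pi\in\Pi$. This is possible because $\Pi$ is compact in $L^1$ by Scheffé's lemma.

Take $\zeta\in C_c^\infty(\mathbb R)$ positive on $\Delta$. By compactness we can scale $\zeta$ down and then find $\lambda>0$ such that for all $\pi\in\Pi$
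$$|(\zeta\pi)'|\le\pi,\qquad|(\zeta\psi')'|\le\pi,\qquad\Sigma_\pi:=\int\zeta^2\,\psi'\psi'^\top\pi\succeq\lambda\,\mathrm{Id}.$$

In the coordinates $z_j=\int_{-\infty}^{s_j}\pi_j$ the measure $\mathbb P_u$ is Lebesgue measure on $(0,1)^d$. We regard the following as functions of $z_j$:
$$\gamma_j=B_j\psi(s_j),\qquad\chi_j=(\zeta\pi_j)(s_j),\qquad\alpha_j=(\zeta\psi')(s_j),$$
$$\phi_j=\phi_{\pi_j}(s_j),\qquad v_j=(\kappa_{\pi_j}\pi_j)(s_j),\qquad\theta_j=(\kappa_{\pi_j}\psi')(s_j).$$
Since $d/dz_j=\pi_j^{-1}\,d/ds_j$, their derivatives with respect to $z_j$ satisfy
$$|\chi_j'|\le1,\qquad|\alpha_j'|\le1,\qquad v_j'=\phi_j,\qquad\chi_j\gamma_j'=B_j\alpha_j,\qquad v_j\gamma_j'=B_j\theta_j .$$
In particular $|\alpha_j|\le1$. By (3), $\|\theta_j\|\le C$.

We apply Section 4.2 with $a_j=B_j\alpha_j$ and $A_j=B_jB_j^\top$, which satisfy (4). The vectors $a_j$ are multiples of the columns of $DL$. So the matrix $\sum_jb_jb_j^\top\preceq\mathrm{Id}$ has rank at most $r$, and
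$$\sum_j\ell_j\le r.\tag{13}$$

**Step 2: few coordinates are hard to compensate.** Where $\bar\tau_i>0$, the matrix $Q=B_i^\top(M^{(i)})^{-1}B_i/\bar\tau_i$ is positive semidefinite, has trace one, and does not depend on $z_i$. Lemma 4 gives
$$\ell_i\ge1-\Big(1+\frac{\bar\tau_i}{\sqrt{1+\bar\tau_i}}\,\alpha_i^\top Q\alpha_i\Big)^{-1/2}.\tag{14}$$
We have $0\le\alpha_i^\top Q\alpha_i\le1$ and $\tau/\sqrt{1+\tau}\ge\min(1,\tau)/\sqrt2$. By concavity, $1-(1+x)^{-1/2}\ge x/4$ on $[0,1]$. Hence
$$\ell_i\ge\tfrac16\min(1,\bar\tau_i)\,\alpha_i^\top Q\alpha_i .$$
The integral of $\alpha_i^\top Q\alpha_i$ over $z_i$ equals $\operatorname{Tr}(Q\Sigma_{\pi_i})\ge\lambda$. With (13) we obtain
$$\sum_i\int\min(1,\bar\tau_i)\le6r/\lambda .\tag{15}$$

**Step 3: moving one source along the leaves.** Let $K_i(t,t')=\theta_i(t)^\top\Sigma_{\pi_i}^{-1}\alpha_i(t')$ on $(0,1)^2$. Then
$$\|K_i\|\le C,\qquad\int_0^1K_i(t,t')\,a_i(t')\,dt'=B_i\theta_i(t)=v_i(t)\gamma_i'(t).\tag{16}$$
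With the fields $\xi^i$ of Lemma 5, define
$$X^i(z)=\eta_i\,v_i(z_i)\,e_i-\int_0^1K_i(z_i,t')\,\xi^i(z|_{z_i=t'})\,dt' .$$
The function $\eta_i$ does not depend on $z_i$, and $\xi^i_i=0$. Therefore
$$\operatorname{Div}X^i=\eta_i\phi_i-H_i,\qquad H_i(z)=\int_0^1K_i(z_i,t')\,(\operatorname{Div}\xi^i)(z|_{z_i=t'})\,dt' .$$

By Cauchy–Schwarz, $\|H_i\|\le\|K_i\|\,\|\operatorname{Div}\xi^i\|$. By the divergence theorem, $H_i$ has integral zero over the variables other than $z_i$. So Lemma 5, (13) and (15) give
$$\sum_i\|H_i\|^2\le C'r,\qquad\int\phi_iH_i=0,\tag{17}$$
where $C'$ may depend on $T$ but not on $\varepsilon$.

By (16) and Lemma 5, $|DL\,X^i|\le C\,C_T\sqrt\varepsilon\,|\theta_i(z_i)|$. Every $F\in\mathcal T$ has compact support in the open cube and satisfies $|\nabla F\cdot X|\le C_F|DL\,X|$ for all vectors $X$. Integration by parts therefore shows that
$$\int F\,(\eta_i\phi_i-H_i)\to0\qquad\text{as }\varepsilon\to0,\text{ for each }F\in\mathcal T.\tag{18}$$

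**Step 4: proof of (a).** Take $T=1$, and fix $F_1,\dots,F_d\in\mathcal T$ with $\|F_i\|\le1$. Since $\eta_i$ does not depend on $z_i$,
$$\|(1-\eta_i)\phi_i\|^2=\int(1-\eta_i)^2\le\int\min(1,\bar\tau_i).$$
By (18), (15) and (17),
$$\sum_i\Big(\int F_i\phi_i\Big)^2\le\sum_i\|(1-\eta_i)\phi_i+H_i\|^2+o(1)\le\Big(\frac{12}\lambda+2C'\Big)r+o(1).$$
Let $\varepsilon\to0$ and then take the supremum over the $F_i$. By (6) the left side becomes $\sum_i\|\mathbb E_u[\phi_i\mid\mathcal L]\|^2=d\rho_u$. This proves (a).

**Step 5: proof of (b).** For every $Q\succeq0$ with trace one, the analytic function $\psi'^\top Q\psi'$ is not identically zero. So it is positive almost everywhere. Thus, as $R\to\infty$,
$$\int\Big(1-\big(1+R\,\zeta^2\,\psi'^\top Q\psi'\big)^{-1/2}\Big)\pi\ \uparrow\ \int_{\zeta\ne0}\pi\ \ge\ 1-\delta/4 .$$
Both sides are continuous on the compact set of pairs $(Q,\ln\pi)$. By Dini's theorem the convergence is uniform.

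In view of (14) we can therefore choose $T\ge1$, depending only on $\delta$ and the family, such that $\bar\tau_i>T$ implies $\int\ell_i\,dz_i\ge1-\delta/2$. Now (13) and $r\le(1-\delta)d$ give
$$\sum_i\int\eta_i\ge d-\sum_i\mathbb P_u(\bar\tau_i>T)\ge d-\frac{(1-\delta)d}{1-\delta/2}\ge\frac{\delta d}2 .$$

We finish with an argument of Cramér–Rao type. For fixed $F_1,\dots,F_d\in\mathcal T$, relations (17) and (18) yield
$$\int\eta_i=\int\phi_i\,(\eta_i\phi_i-H_i)=\int(\phi_i-F_i)(\eta_i\phi_i-H_i)+o(1).$$
We sum over $i$, apply Cauchy–Schwarz and (17), and let $\varepsilon\to0$. This gives
$$\Big(\frac{\delta d}2\Big)^2\le(2d+2C'r)\sum_i\|\phi_i-F_i\|^2 .$$
By (6), the infimum of the last sum over the $F_i$ is $d(1-\rho_u)$. Hence $1-\rho_u\ge\delta^2/(8+8C')$, which proves (b). $\square$
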